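\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\game}{\mathcal{G}}
\newcommand{\gad}{\mathcal{H}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sink}{\bot}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Win}{\operatorname{Win}}
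\newcommand{\memof}{\operatorname{mem}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\set}[1]{\{#1\}}

\title{Adam's Memory with Target Sets of Bounded Size:\\
Exact Growth Rates for Monotone Games and a Threshold at Five for Acyclic Generalized Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If Adam wins a generalized reachability game with $k$ target sets, then $\binom{k}{\lfloor k/2\rfloor}$ memory states are enough for him.
The known games that attain this antichain bound have target sets whose size grows with~$k$.
We ask what happens when every target set has at most $d$ vertices, for a constant~$d$.
For monotone games, where Eve's objective is any positive Boolean combination of the $k$ reachability objectives, we determine Adam's worst-case memory for every $d$, up to a factor~$2^{o(k)}$.
It is $3^{k/3}$ for $d=1$, it is $\gamma^k$ with an algebraic number $\gamma=1.8635\ldots$ for $d=2$, and it is $2^k$ for $d\geq3$.
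For generalized reachability games on acyclic arenas, we prove that Adam can need $2^{k-o(k)}$ states if and only if $d\geq5$.
On arbitrary arenas, $O(k\gamma^k)$ states suffice for $d=3$, so the threshold there is four or five.
Measured in the number~$n$ of vertices, the worst case for both kinds of games is $3^{n/3}$, up to a factor~$2^{o(n)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{generalized reachability game} is played by Eve and Adam on a finite directed graph with target sets $F_1,\dots,F_k$ of vertices.
Eve wants the play to meet all of these sets, and Adam wants it to miss one.
Fijalkow and Horn proved that Adam, if he wins, needs at most $\binom{k}{\lfloor k/2\rfloor}$ memory states, and that some games require this many~\cite{FH,Bose}.
Colcombet, Fijalkow and Horn showed where the number comes from: the memory of a safety objective is the size of a largest antichain of its left quotients~\cite{CFH}.
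The same \emph{antichain bound} therefore holds for \emph{monotone games}, in which Eve's objective is an arbitrary positive Boolean combination of the conditions ``$F_x$ is visited''.

The games that attain the antichain bound use every target set at many places of the arena, and small target sets behave differently.
In generalized reachability games with singleton targets, Adam needs only two states~\cite{FH}.
For size two, Neider recently refuted the conjectured bounds of four states in general and two states on acyclic arenas, by games that need six and three states~\cite{Neider}.
He also points out that the general theory of safety objectives takes no account of the size of the target sets or of the shape of the arena.
This leaves a basic question: how does Adam's memory depend on the size of the target sets, and does any constant size bring it close to the antichain bound?

\paragraph{Contributions.}
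Say that a class of games has \emph{growth rate}~$\rho$ if Adam's worst-case memory with $k$ target sets is $\rho^{k\pm o(k)}$.
The antichain bound corresponds to rate~$2$.
The following table lists the rates, or bounds on the rates, that we prove for target sets of size at most~$d$.
Here $3^{1/3}=1.4422\ldots$, and $\gamma=1.8635\ldots$ is the algebraic number defined in~\eqref{eq:constants}.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
size $d$ & monotone games & generalized reachability games \\
\midrule
$1$ & exactly $3^{1/3}$ & (two states suffice~\cite{FH}) \\
$2$ & exactly $\gamma$ & at most $3^{1/3}$ \\
$3$ & exactly $2$ & between $3^{1/3}$ and $\gamma$ \\
$4$ & exactly $2$ & at least $\gamma$; less than $2$ if restricted to acyclic arenas \\
$\geq5$ & exactly $2$ & exactly $2$ \\
\bottomrule
\end{tabular}
\end{center}
The two lower bounds of $\gamma$ use arenas with cycles.
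All other lower bounds hold on acyclic arenas.

First, we answer the question completely for monotone games, on the exponential scale (Theorem~\ref{thm:monotone}).
Second, we show that in generalized reachability games, target sets of size five already force $2^{k-o(k)}$ states (Theorem~\ref{thm:genreach}).
On acyclic arenas no smaller size does so (Corollary~\ref{cor:threshold}), and on arbitrary arenas size three does not (Theorem~\ref{thm:upper}).
Third, the same arguments determine the worst case in terms of the number~$n$ of vertices.
It is $3^{n/3\pm o(n)}$ for both kinds of games (Theorem~\ref{thm:vertices}).

We do not obtain the exact rates of generalized reachability games for the sizes two, three and four.

\paragraph{How the results were obtained.}
The upper bounds (Section~\ref{sec:three}) come from a branching argument.
Adam has to remember a choice of Eve only if it rules out the vertices she did not choose, and a target set of size~$d$ can lose a vertex only $d$ times.
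The lower bounds turn the worst case of this argument into a game.
This requires that the choices offered to Eve depend on the whole history of the play, which the arena cannot see.
We let Adam announce the choices and make every false announcement lose, at the cost of few additional target sets (Section~\ref{sec:forcing}).
The announcements themselves are selected by a probabilistic argument (Section~\ref{sec:schemes}).
No computer search is involved.
The numerical facts we use can be checked with a pocket calculator.

\paragraph{Related work.}
Games for Boolean combinations of eventualities were studied by Alur and La~Torre~\cite{AL}.
Monotone games also arise when Eve must reach a given value of a non-decreasing weight function on the visited target sets~\cite{KS}, for example a given number of them~\cite{Bose}.
Winkler and Weininger study the memory for disjunctions of safety objectives in stochastic games~\cite{WW}.

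Two ideas are taken from~\cite{FH,CFH}: Adam may act as if more target sets had been visited than is the case, and his memory can be tested by letting him make a claim that Eve then challenges.
The inequality behind the constant~$3^{1/3}$ is that of Moon and Moser's bound on the number of maximal cliques~\cite{MM}, and our weighted version of it is in the style of measure and conquer~\cite{FGK}.
The construction of Section~\ref{sec:schemes} borrows from coding theory.
The visited target sets behave like a write-once memory~\cite{RS}, and we use random coding on overlapping blocks, as in block Markov encoding~\cite{CEG}.

\section{Preliminaries}
\label{sec:prelims}

Our terminology follows~\cite{Neider}.
We write $[k]=\set{1,\dots,k}$, and logarithms are to base two.

\subsection{Arenas, Games and Strategies}

An \emph{arena}~$\arena$ is a finite directed graph $(V,E)$ without dead ends in which each vertex belongs to Eve or to Adam.
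A \emph{play} is an infinite path, formed by letting the owner of the current vertex choose the next one.
A \emph{sink} is a vertex whose only successor is itself.
The arena is \emph{acyclic} if it has no cycles apart from the loops at sinks.

\begin{definition}[Monotone game]
A \emph{monotone game} $\game=(\arena,s,F_1,\dots,F_k,\cW)$ consists of an arena, an initial vertex~$s$, \emph{target sets} $F_1,\dots,F_k\subseteq V$, and a family~$\cW$ of subsets of $[k]$ that is closed under taking supersets.
The elements of $[k]$ are the \emph{colors}.
For a vertex~$v$, let $\col(v)=\set{x\in[k]\mid v\in F_x}$, and for a path~$\pi$, let $\col(\pi)$ be the set of all colors of its vertices.
Eve wins a play~$\pi$ from $s$ if $\col(\pi)\in\cW$, and Adam wins it otherwise.
If $\cW=\set{[k]}$, then $\game$ is a \emph{generalized reachability game}.
\end{definition}

A game has \emph{target size~$d$} if $|F_x|\leq d$ for all colors~$x$.
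Target sets may overlap.
Strategies, plays consistent with a strategy, and winning strategies are defined as usual.
Monotone games are determined, because they become reachability games once the set of visited colors is stored in the vertices.

For $S\subseteq[k]$, let $\Win(S)$ be the set of vertices from which Adam can ensure that the play~$\pi$ satisfies $S\cup\col(\pi)\notin\cW$.
This is his winning region if the colors in $S$ count as visited.
Three facts follow directly from the definition.
\begin{enumerate}[label=(W\arabic*)]
\item\label{w1} If $S\subseteq S'$, then $\Win(S')\subseteq\Win(S)$. If $S\in\cW$, then $\Win(S)=\emptyset$.
\item\label{w2} If $v\in\Win(S)$, then $v\in\Win(S\cup\col(v))$.
\item\label{w3} Every vertex of Adam in $\Win(S)$ has a successor in $\Win(S)$, and every vertex of Eve in $\Win(S)$ has all its successors in $\Win(S)$.
\end{enumerate}

\subsection{Memory}

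A strategy of Adam \emph{with memory} has a finite set of memory states, one of which is initial.
An update function maps a memory state and an edge of the play to the next memory state.
A next-move function maps a vertex of Adam and a memory state to a successor of the vertex.
If Adam wins $\game$, then $\memof(\game)$ is the least number of memory states of a winning strategy.
Our lower bounds hold in this model.
The strategies in Section~\ref{sec:three} need less, since their updates depend only on the vertex that is entered.

By~\cite[Theorem~3.2]{CFH}, the number of states needed for a safety objective on finite arenas is at most the size of a largest antichain of its left quotients under inclusion.
In a monotone game, a left quotient of Adam's objective depends only on the set of visited colors, and it shrinks when this set grows.
Hence, Sperner's theorem gives the antichain bound
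\begin{equation}
\label{eq:antichain}
\memof(\game)\leq\binom{k}{\lfloor k/2\rfloor}.
\end{equation}

It remains to define our constants.
Let $\lambda=1.44466\ldots$ be the unique positive solution of $(2\lambda+1)^4=4\lambda^{11}$, and put
\begin{equation}
\label{eq:constants}
\theta=\frac{2\lambda+1}{\lambda^3}=1.28995\ldots,
\qquad
\gamma=\lambda\theta=1.86354\ldots
\end{equation}
These numbers satisfy
\begin{equation}
\label{eq:tight}
\lambda\theta^4=4
\qquad\text{and}\qquad
\lambda^2\theta=2+1/\lambda .
\end{equation}
Finally, let $\rho_1=3^{1/3}$, $\rho_2=\gamma$, and $\rho_d=2$ for $d\geq3$.

\section{Upper Bounds on Arbitrary Arenas}
\label{sec:three}

Throughout this section, $\game$ is a monotone game with $k$ colors that Adam wins.
His memory state will be a set of colors that contains all visited colors and possibly more.
We thus look for a small family of such sets within which he can always update.
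For use in Section~\ref{sec:four}, we work relative to a set $V'\subseteq V$ of vertices.

\begin{definition}[Closed family]
A family~$\cT$ of subsets of $[k]$ is \emph{closed on~$V'$} if $\emptyset\in\cT$ and the following holds: for all $S\in\cT$ and $v\in V'\cap\Win(S)$ with $\col(v)\not\subseteq S$, there is an $S'\in\cT$ with $S'\supsetneq S$ and $v\in\Win(S')$.
\end{definition}

\begin{lemma}
\label{lem:strategy}
If $\cT$ is closed on $V$, then $\memof(\game)\leq|\cT|$.
\end{lemma}

\begin{proof}
Let $S\in\cT$ and $v\in\Win(S)$.
Applying the definition repeatedly, we find a set $S\cdot v\in\cT$ that contains $S\cup\col(v)$ and satisfies $v\in\Win(S\cdot v)$.
Adam starts in the memory state $\emptyset\cdot s$.
When the play enters $v$, he replaces his state~$S$ by $S\cdot v$.
In state~$S$, he moves to a successor in $\Win(S)$.
By~\ref{w3} and induction, the current vertex always lies in $\Win(S)$ for the current state~$S$, and $S$ contains all colors visited so far.
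By~\ref{w1}, the set of visited colors never belongs to~$\cW$.
\end{proof}

We build a closed family as a tree with root~$\emptyset$.
Let
\[
\ell_x(S)=|F_x\cap V'\cap\Win(S)|
\]
be the number of vertices of color~$x$ in $V'$ that Adam can still afford to visit.
This number does not increase when $S$ grows.
The next lemma supplies the children of a node~$S$.
Each child gains a color of its own and loses a vertex of the color of every other child.

\begin{lemma}[Branching]
\label{lem:branching}
Let $S$ and $X$ be disjoint sets of colors.
There are $w\geq0$ distinct colors $x_1,\dots,x_w\in X$ and sets $S_1,\dots,S_w$ with $S\cup\set{x_i}\subseteq S_i\subseteq S\cup X$ such that
\begin{enumerate}[label=(\alph*)]
\item every vertex in $V'\cap\Win(S)$ that has a color in $X$ lies in some $\Win(S_i)$;
\item $\ell_{x_i}(S)\geq1$ for all $i$, and $\ell_{x_j}(S_i)<\ell_{x_j}(S)$ for all $i\neq j$.
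\end{enumerate}
\end{lemma}

\begin{proof}
Fix a linear order~$\preceq$ on the subsets of $[k]$ that extends inclusion.
For $U\subseteq\Win(S)$, let $S[U]$ be the $\preceq$-greatest set~$S'$ with $S\subseteq S'\subseteq S\cup X$ and $U\subseteq\Win(S')$.
If $U\subseteq U'$, then $S[U']\preceq S[U]$.
If $U\subseteq F_x$ and $x\in X$, then $x\in S[U]$ by~\ref{w1} and~\ref{w2}.

We choose the colors and sets one after the other.
Given $S_1,\dots,S_{i-1}$, let
\[
U_x^i=\bigl(F_x\cap V'\cap\Win(S)\bigr)\setminus\bigcup_{j<i}\Win(S_j)
\qquad\text{for } x\in X .
\]
If all these sets are empty, we stop, and (a) holds.
Otherwise, among the colors~$x$ with $U^i_x\neq\emptyset$, let $x_i$ be one for which $S[U_x^i]$ is $\preceq$-least.
Put $U_i=U^i_{x_i}$ and $S_i=S[U_i]$.
Since $U_i\subseteq\Win(S_i)$, no color is chosen twice.

For (b), it suffices to show that $U_j\not\subseteq\Win(S_i)$ for $i\neq j$.
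If $j>i$, then $U_j$ is nonempty and disjoint from $\Win(S_i)$.
Now let $j<i$.
We have $\emptyset\neq U_i\subseteq U^j_{x_i}$, so the choice of $x_j$ gives $S_j\preceq S[U^j_{x_i}]\preceq S_i$.
If $U_j\subseteq\Win(S_i)$, then also $S_i\preceq S[U_j]=S_j$, and hence $S_i=S_j$.
This is impossible, because $U_i$ is contained in $\Win(S_i)$ and disjoint from $\Win(S_j)$.
\end{proof}

To count the leaves of the tree, we give each unvisited color a weight that depends on how many of its vertices are left.

\begin{definition}[Admissible weights]
A sequence $1=\omega_0\leq\omega_1\leq\dots\leq\omega_d$ is \emph{admissible} if, for all $w\geq1$ and all $\ell_1,\dots,\ell_w\in[d]$,
\[
\sum_{i=1}^w\frac1{\omega_{\ell_i-1}}\;\leq\;\prod_{i=1}^w\frac{\omega_{\ell_i}}{\omega_{\ell_i-1}} .
\]
\end{definition}

\begin{lemma}
\label{lem:weights}
The sequences $(1,3^{1/3})$ and $(1,\lambda,\gamma)$ are admissible.
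Moreover, there is an admissible sequence $(\omega_0,\dots,\omega_4)$ with $\omega_2<1.87$ and $\omega_4<2.68$.
\end{lemma}

\begin{proof}
For the first sequence, the condition is $w\leq3^{w/3}$, which holds for every positive integer~$w$.

For the second, suppose that $i$ of the numbers $\ell_1,\dots,\ell_w$ equal $1$ and $j$ of them equal~$2$.
The condition is then $i+j/\lambda\leq\lambda^i\theta^j$.
The following table shows both sides, rounded, for small $i$ and~$j$.
The two equalities are those of~\eqref{eq:tight}.
\begin{center}
\begin{tabular}{@{}llllll@{}}
\toprule
 & $j=0$ & $j=1$ & $j=2$ & $j=3$ & $j=4$ \\
\midrule
$i=0$ & $0<1$ & $0.69<1.29$ & $1.38<1.66$ & $2.08<2.15$ & $2.77=2.77$ \\
$i=1$ & $1<1.44$ & $1.69<1.86$ & $2.38<2.40$ & $3.08<3.10$ & \\
$i=2$ & $2<2.09$ & $2.69=2.69$ & & & \\
$i=3$ & $3<3.02$ & & & & \\
\bottomrule
\end{tabular}
\end{center}
Every other pair $(i,j)$ is reached from the last entry of some row by increasing $i$ and~$j$.
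From these entries on, the left side exceeds~$2.5$.
So increasing $i$ by one multiplies the left side by at most $1.4<\lambda$, and increasing $j$ by one multiplies it by at most $1.28<\theta$.

For the third sequence, let $\omega_\ell=\omega_{\ell-1}\exp(1/(\mathrm e\,\omega_{\ell-1}))$.
With $y=\sum_i1/\omega_{\ell_i-1}$, the condition reads $y\leq\exp(y/\mathrm e)$, which holds for all real~$y$.
The values of $\omega_1,\dots,\omega_4$ are approximately $1.445$, $1.864$, $2.270$ and $2.670$.
\end{proof}

\begin{lemma}
\label{lem:tree}
Let $(\omega_0,\dots,\omega_d)$ be admissible, and let $|F_x\cap V'|\leq d$ for all colors~$x$.
Then some family of at most $(k+1)\prod_{x\in[k]}\omega_{|F_x\cap V'|}$ sets is closed on~$V'$.
\end{lemma}

\begin{proof}
Consider the tree with root~$\emptyset$ in which the children of $S$ are the sets $S_1,\dots,S_w$ of Lemma~\ref{lem:branching} for $X=[k]\setminus S$.
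By~(a), its nodes form a family that is closed on~$V'$.
Every branch has at most $k+1$ nodes.

Let $\Phi(S)=\prod_{x\notin S}\omega_{\ell_x(S)}\geq1$, and write $\ell_j=\ell_{x_j}(S)$.
From $S$ to $S_i$, no factor of this product increases.
The factor of $x_i$ disappears.
By~(b), the factor of each other $x_j$ disappears or drops to at most $\omega_{\ell_j-1}$.
Hence,
\begin{equation}
\label{eq:potential}
\Phi(S_i)\leq\Phi(S)\cdot\frac1{\omega_{\ell_i}}\prod_{j\neq i}\frac{\omega_{\ell_j-1}}{\omega_{\ell_j}}
=\Phi(S)\cdot\frac1{\omega_{\ell_i-1}}\prod_{j=1}^w\frac{\omega_{\ell_j-1}}{\omega_{\ell_j}} .
\end{equation}
Admissibility now gives $\sum_i\Phi(S_i)\leq\Phi(S)$.
So the tree has at most $\Phi(\emptyset)$ leaves.
\end{proof}

In a generalized reachability game, we can save one vertex per color.
Once Adam can avoid the last vertex of an unvisited color, he needs to remember nothing but this color.

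\begin{theorem}
\label{thm:upper}
Let $\game$ be a monotone game with $k$ colors that Adam wins, and let $d\in\set{1,2}$.
\begin{enumerate}[label=(\roman*)]
\item If $\game$ has target size~$d$, then $\memof(\game)\leq(k+1)\rho_d^{\,k}$.
\item If $\game$ is a generalized reachability game of target size $d+1$, then $\memof(\game)\leq(k+1)\rho_d^{\,k}+k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V'=V$, and take the admissible sequence $(\omega_0,\dots,\omega_d)$ with $\omega_d=\rho_d$ from Lemma~\ref{lem:weights}.
Claim~(i) follows from Lemmas~\ref{lem:strategy} and~\ref{lem:tree}.

For~(ii), call a set~$S$ \emph{terminal} if $\ell_y(S)=0$ for some color $y\notin S$.
In this case, Adam avoids $F_y$ by staying in $\Win(S)$, so
\begin{equation}
\label{eq:terminal}
\Win(S)\subseteq\Win([k]\setminus\set y).
\end{equation}
If $\emptyset$ is terminal, then one memory state suffices.
Otherwise, we build a tree of nonterminal sets with root~$\emptyset$.
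At a node~$S$, let $X$ be the set of colors $x\notin S$ with $\ell_x(S)\geq2$, and let $Y$ be the set of colors $y\notin S$ with $\ell_y(S)=1$.
Apply Lemma~\ref{lem:branching} to $S$ and~$X$.
The children of $S$ are the nonterminal sets among $S_1,\dots,S_w$.
If there are none, but $S\cup\set y$ is nonterminal for some $y\in Y$, then one such set is the only child of~$S$.
Otherwise, $S$ is a leaf.
Let $\cT$ consist of the nodes of this tree and the $k$ sets $[k]\setminus\set y$.

\medskip
\noindent\textit{The family $\cT$ is closed.}
No vertex in $\Win([k]\setminus\set y)$ has color~$y$, so only the nodes of the tree have to be checked.
Let $S$ be a node and let $v\in\Win(S)$ have a color $x\notin S$.
By~\eqref{eq:terminal}, it suffices to find a set $S'\supsetneq S$ with $v\in\Win(S')$ that is either terminal or a child of~$S$.
If $x\in X$, then one of the sets~$S_i$ will do.
If $x\in Y$, then $v$ is the only vertex of color~$x$ in $\Win(S)$.
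So $v\in\Win(S')$ for every child~$S'$ with $x\notin S'$, because $S'$ is nonterminal.
If there is no such child, then $S\cup\set x$ is terminal or is the only child of~$S$, and $v\in\Win(S\cup\set x)$ by~\ref{w1} and~\ref{w2}.

\medskip
\noindent\textit{The family $\cT$ is small.}
For nonterminal~$S$, let $\Psi(S)=\prod_{x\notin S}\omega_{\ell_x(S)-1}$.
The estimate~\eqref{eq:potential} holds for $\Psi$ and every nonterminal~$S_i$, now with $\ell_j=\ell_{x_j}(S)-1\in[d]$.
A child $S\cup\set y$ satisfies $\Psi(S\cup\set y)\leq\Psi(S)$.
In both cases, the values of the children sum to at most $\Psi(S)$.
Hence, the tree has at most $\Psi(\emptyset)\leq\rho_d^{\,k}$ leaves, and Lemma~\ref{lem:strategy} gives the claim.
\end{proof}

\section{From Gadgets to Lower Bounds}
\label{sec:gadgets}

All our lower bounds have two parts.
In the first, Eve produces one of many sets of colors, and Adam cannot stop her without losing.
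In the second, she tests whether he remembers the set.
This section treats the second part, which is the same in all cases.

\begin{definition}[Gadget]
A \emph{gadget} is a monotone game that Adam wins and that has an uncolored sink~$\sink$ which Eve can force the play to reach from every vertex.
A family~$\cS$ of sets of colors is \emph{separating} if
\begin{enumerate}[label=(S\arabic*)]
\item\label{s1} for every $S\in\cS$ and every winning strategy of Adam, some path~$\pi$ from the initial vertex to~$\sink$ is consistent with the strategy and has $\col(\pi)=S$;
\item\label{s2} $S\cup S'\in\cW$ for all distinct $S,S'\in\cS$.
\end{enumerate}
A gadget with $L$ colors \emph{achieves} a number $\rho>1$ if it has a separating family with at least $\rho^{L+1}$ members.
\end{definition}

\begin{example}[One vertex per color]
\label{ex:one}
Between the initial vertex and $\sink$, place $m$ layers of three vertices each, with all edges from one layer to the next.
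Eve owns all vertices, and each vertex in a layer has a color of its own.
Let $\cW$ consist of the sets with more than $m$ colors.
Adam wins every play, and the $3^m$ color sets of plays form a separating family.
Thus, every $\rho\in(1,\rho_1)$ is achieved by an acyclic gadget of target size one.
\end{example}

\begin{lemma}[Testing]
\label{lem:testing}
Let $\gad$ be a gadget with $L$ colors and target size $d\geq1$, and let $\cS$ be a separating family with $|\cS|\geq2$.
For every $r\geq1$, there are
\begin{enumerate}[label=(\alph*)]
\item a monotone game of target size~$d$ and
\item a generalized reachability game of target size $d+2$
\end{enumerate}
with at most $r(L+1)+2L$ colors in which Adam wins but needs at least $|\cS|^r$ memory states.
If $\gad$ is acyclic, then so are both games.
If $\gad$ has $n_0$ vertices, then they have $rn_0+O(r+2^L)$ vertices.
\end{lemma}

\begin{proof}
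Both games begin with $r$ copies of $\gad$ in sequence.
The loop at the sink of each copy is replaced by an edge to the initial vertex of the next copy or, after the last copy, to a new vertex~$z$ of Eve.
The colors of copy~$b$ are the pairs $(b,x)$ with $x\in[L]$.
Below, $\cW$ always denotes the winning family of~$\gad$.
For a path to~$z$, let $S_b\subseteq[L]$ be the set of colors that it visits in copy~$b$.

\medskip
\noindent\textit{The test in game~(a).}
From $z$, Eve moves to one of the vertices $u_1,\dots,u_r$.
Then Adam names a set $M\subseteq[L]$ with $M\notin\cW$ by moving to an uncolored vertex that represents~$M$.
From there, Eve moves to a sink~$e_x$ with $x\in[L]\setminus M$.
Such an $x$ exists, since $[L]\in\cW$ by~\ref{s2}.
The vertices $u_b$ and $e_x$ have colors of their own.
Eve wins if, for some $b$ and $x$, the play visits $u_b$, $e_x$ and the color $(b,x)$.

\medskip
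\noindent\textit{The test in game~(b).}
After $z$, Eve passes through one of two vertices $u_b$ and $\bar u_b$ of her choice, for $b=1,\dots,r$ in turn.
As before, Adam names a set $M\notin\cW$, and Eve moves to a vertex~$e_x$ with $x\notin M$.
Next, she chooses between $w_y$ and $\bar w_y$ for $y=1,\dots,L$.
We add $\bar u_b$ and $\bar w_y$ to the target set of the color $(b,y)$.
We also add the $L$ target sets $\set{e_y,\bar w_y}$.

Finally, we require that some $u_b$ and some $w_y$ are visited, using the standard way of splitting a long clause.
To require a visit to one of $a_1,\dots,a_m$, we let Eve choose between $p_i$ and $\bar p_i$ for $1\leq i<m$ at the end of the play, before it enters a sink.
We add the target sets $\set{\bar p_{i-1},a_i,p_i}$ for $i\in[m]$, omitting $\bar p_0$ and~$p_m$.
Eve can visit all of them if and only if some $a_i$ has been visited.
The two requirements add $r+L$ colors with at most three vertices each.

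\medskip
\noindent\textit{Adam wins.}
He follows a winning strategy of $\gad$ in each copy.
If the play never reaches~$z$, he wins.
Otherwise, $S_b\notin\cW$ for all~$b$.
If Eve visits no~$u_b$, she loses.
If she visits some~$u_b$, then Adam fixes one such~$b$ and names $M=S_b$, and Eve moves to some $e_x$ with $x\notin S_b$.
In game~(a), she has lost.
In game~(b), she must visit $\bar w_y$ for all $y\neq x$, and therefore she must visit~$w_x$.
Then the play misses the color $(b,x)$.

\medskip
\noindent\textit{Fewer states do not suffice.}
Say that Eve \emph{challenges}~$b$ if she visits $u_b$ and no other vertex~$u_{b'}$.
If Adam answers with a set $M\not\supseteq S_b$, then she wins in both games by moving to $e_x$ for some $x\in S_b\setminus M$.

Let $\sigma$ be a winning strategy of Adam with memory.
After every consistent path that has just entered copy~$b$, the strategy~$\sigma$ acts in this copy as a winning strategy of~$\gad$.
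Indeed, otherwise Eve could reach $z$ with $S_b\in\cW$ and challenge~$b$, and no set $M\notin\cW$ contains~$S_b$.
By~\ref{s1}, every tuple $(S_1,\dots,S_r)\in\cS^r$ is thus produced by a path to $z$ that is consistent with~$\sigma$.
Suppose that two of these paths end in the same memory state, although their tuples have different entries $S_b$ and~$S'_b$.
If Eve challenges~$b$, then Adam names the same set~$M$ after both paths.
As $\sigma$ is winning, $M$ contains $S_b\cup S'_b$.
By~\ref{s2}, this contradicts $M\notin\cW$.
\end{proof}

We can raise the number of colors to any larger value by giving new colors to the initial vertex.
Hence, if $\gad$ achieves~$\rho$, then the choice $r=\lfloor(k-2L)/(L+1)\rfloor$ yields, for every large~$k$, games of both kinds with exactly $k$ colors in which Adam needs $\Omega(\rho^k)$ states.
Example~\ref{ex:one} already suffices to settle the dependence on the size of the arena.

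\begin{theorem}
\label{thm:vertices}
If Adam wins a monotone game with $n$ vertices, then $(n+1)3^{n/3}$ memory states suffice, whatever the number and size of the target sets.
There are acyclic generalized reachability games with at most $n$ vertices and overlapping target sets of size at most three in which he needs $3^{n/3-o(n)}$ states.
\end{theorem}

\begin{proof}
The winner of a play depends monotonically on the set of visited vertices.
So we may give each vertex a color of its own and apply Theorem~\ref{thm:upper}(i) with $d=1$.
For the lower bound, apply Lemma~\ref{lem:testing}(b) to Example~\ref{ex:one}.
The game has $3mr+O(r+8^m)$ vertices and needs $3^{mr}$ states.
Now let $r$ and then $m$ tend to infinity.
\end{proof}

\section{Forcing Adam's Moves}
\label{sec:forcing}

In Example~\ref{ex:one}, the layers are fixed, and every outcome meets every layer.
If there are linearly many layers of bounded width, and each color occurs in boundedly many of them, this condition alone excludes all but an exponentially small fraction of the sets of colors.
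We therefore let the layers depend on the colors visited so far.
We first describe such a process without reference to an arena.

A \emph{menu} on a linearly ordered set is a family of pairwise disjoint nonempty subsets, called \emph{groups}.
We list the groups in the order of their least elements.
The menu is \emph{ordered} if every element of a group is smaller than every element of the next group.
A \emph{transversal} of a menu is a set that consists of exactly one element from each group.

\begin{definition}[Scheme]
A \emph{scheme} with $T$ rounds over a finite set~$C$ of colors consists of linearly ordered sets $B_1,\dots,B_T\subseteq C$, called \emph{windows}, nonempty families $\cR_0=\set\emptyset,\cR_1,\dots,\cR_T$ of subsets of~$C$, and a menu $D_t(S)$ on $B_t\setminus S$ for all $t\in[T]$ and $S\in\cR_{t-1}$.
We require two properties.
\begin{itemize}
\item All menus of round~$t$ have the same number $\kappa_t\geq1$ of groups.
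\item Every member of $\cR_t$ is the union of a set $S\in\cR_{t-1}$ and a transversal of $D_t(S)$.
\end{itemize}
The scheme has \emph{width~$d$} if every color lies in at most $d$ windows.
It is \emph{ordered} if all its menus are.
\end{definition}

To turn a scheme into a gadget, we let Adam announce the menus.
There are two difficulties.
First, the winning condition is monotone, so Adam can always pretend that more colors have been visited.
We therefore run many copies of the scheme and use a checksum, by which the correct menu of one copy can be read off from copies that are at rest.
Second, Eve must be able to expose a false announcement with few additional colors.
For this, an announcement consists in closing some exits.
The menu is encoded in the sum of the closed exits, so that closing two more of them is enough to select any menu.

\begin{lemma}[Forcing]
\label{lem:forcing}
Suppose that there is a scheme of width $d\geq1$ with $T$ rounds over $L$ colors, and let $1<\rho<|\cR_T|^{1/(L+6T)}$.
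Then a gadget of target size~$d$ achieves~$\rho$.
If the scheme is ordered, then the gadget is acyclic.
\end{lemma}

\begin{proof}
Let $N$ be large, so that $p=4N+1\geq2^L$.
For each round~$t$, fix a map~$\dec_t$ from $\Z_p$ onto the set of menus of round~$t$.
A set $Q\subseteq\Z_p$ \emph{encodes} the menu $\dec_t(\sum_{y\in Q}y)$ in round~$t$.
A \emph{chain} is a sequence $Q_1\subseteq\dots\subseteq Q_N\subseteq\Z_p$ with $|Q_j|=2j$.

Every sequence of $N$ menus of round~$t$ is encoded by a chain.
To see this, suppose that $Q_{j-1}$ has been chosen, where $Q_0=\emptyset$.
We need two distinct elements $y$ and $a-y$ outside $Q_{j-1}$, for a prescribed $a\in\Z_p$.
Since $p$ is odd, at most $2(2j-2)+1<p$ values of $y$ are excluded.

\medskip
\noindent\textit{The arena.}
We use $N^2$ copies of~$C$, called \emph{cells}.
The cell in row~$i$ and column~$j$ has the colors $(i,j,x)$ with $x\in C$.
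The arena consists of \emph{stages} $(t,i,j)\in[T]\times[N]\times[N]$, arranged in lexicographic order.
In stage $(t,i,j)$, the cell $(i,j)$ plays its round~$t$.
The colored vertices are the following.
\begin{itemize}
\item Each stage has a \emph{clock vertex}, which belongs to Adam and has a color of its own.
The clock vertex of the first stage is the initial vertex.
\item Stage $(t,i,j)$ has a \emph{cell vertex} for each $x\in B_t$.
It belongs to Adam and has the color $(i,j,x)$.
\item For all $t\in[T]$, $i\in[N]$ and $y\in\Z_p$, there is an \emph{exit} $q_{t,i,y}$.
It has a color of its own, and its only successor is~$\sink$.
\end{itemize}
From a clock vertex or cell vertex~$u$ of stage $(t,i,j)$, Adam \emph{announces} a set $Q\subseteq\Z_p$ with $|Q|=2j$ by moving to an uncolored vertex $(u,Q)$ of Eve.
From there, she may move to every exit $q_{t,i,y}$ with $y\notin Q$.
Her other moves depend on the menu~$D$ that $Q$ encodes in round~$t$.
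\begin{itemize}
\item If $u$ is the clock vertex, she may move to the cell vertices of this stage for the first group of~$D$.
\item If $u$ is the cell vertex for an element of a group of $D$ other than the last, she may move to the cell vertices of this stage for the next group.
\item In all other cases, she may move to the clock vertex of the next stage, or to $\sink$ if there is no next stage.
\end{itemize}
Some exit is always open, so Eve can force a visit to~$\sink$.
Every color has at most $d$ vertices, and there are $N^2L+TN^2+TNp\leq N^2(L+6T)$ colors.
If the scheme is ordered, then every path passes the cell vertices of a stage in strictly increasing order, and the arena is acyclic.

\medskip
\noindent\textit{The intended outcomes.}
For every member of $\cR_t$, fix one set in $\cR_{t-1}$ from which it arises, and call it the \emph{parent}.
Each $S\in\cR_T$ then has a unique ancestor $S^t\in\cR_t$ for every~$t$, with $S^T=S$.
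The \emph{checksum} of a column $(S_1,\dots,S_N)\in\cR_T^N$ is the list of the symmetric differences $S_1^t\mathbin\triangle\dots\mathbin\triangle S_N^t$ for $0\leq t<T$.
Let $\cK$ be a largest set of columns with a common checksum, so that $|\cK|\geq|\cR_T|^N2^{-LT}$.
An array $A=(S_{i,j})\in\cR_T^{N\times N}$ is \emph{good} if all its columns lie in~$\cK$.

During the $N$ stages $(t,i,1),\dots,(t,i,N)$, the set of visited cell colors outside row~$i$ does not change.
We call it the \emph{context} of the play at $(t,i)$.
The context of a good array at $(t,i)$ is the set that has $S^t_{i',j}$ in each cell $(i',j)$ with $i'<i$, and $S^{t-1}_{i',j}$ in each cell $(i',j)$ with $i'>i$.
By taking parents, this context determines $S^{t-1}_{i',j}$ for all $i'\neq i$.
By the checksum, it then determines $S^{t-1}_{i,j}$ as well.

We can therefore assign a chain to every $t$, $i$ and set~$X$ of cell colors outside row~$i$, such that the following holds.
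Whenever $X$ is the context of a good array at $(t,i)$, the $j$-th set of the chain encodes $D_t(S_{i,j}^{t-1})$ for every~$j$.
For all other~$X$, the chain is arbitrary.

\medskip
\noindent\textit{The winning condition.}
Let $\tau$ be the strategy of Adam that, throughout stage $(t,i,j)$, announces the $j$-th set of the chain assigned to $t$, $i$ and the current context.
Let $\cW$ consist of all sets of colors that are not contained in $\col(\pi)$ for any play~$\pi$ consistent with~$\tau$.
This family is closed under supersets, and $\tau$ is winning.
Hence, we have defined a gadget.

Since $\tau$ uses a single menu in each stage, a play consistent with $\tau$ visits at most $\kappa_t$ cell vertices in stage $(t,i,j)$.
So after $t$ rounds of a cell, such a play has visited at most $s_t=\kappa_1+\dots+\kappa_t$ colors of this cell.
Every member of $\cR_t$ has exactly $s_t$ elements.

For a good array~$A$, let $\pi_A$ be the path to $\sink$ on which Adam follows~$\tau$, and Eve takes no exit and picks the transversal $S^t_{i,j}\setminus S^{t-1}_{i,j}$ in stage $(t,i,j)$.
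This path exists by induction on the stages: its contexts are those of~$A$, so $\tau$ announces the menu $D_t(S^{t-1}_{i,j})$.
We claim that the sets $\col(\pi_A)$ form a separating family.
Two different good arrays differ in some cell, and the union of their color sets has more than $s_T$ colors in this cell.
This proves~\ref{s2}.

\medskip
\noindent\textit{Adam cannot deviate.}
For~\ref{s1}, we show that $\pi_A$ is consistent with every winning strategy~$\sigma$.
Suppose not, and let the first deviation of $\sigma$ from $\pi_A$ occur in stage $(t,i,j)$.
Let $X$ be the current context and $Q_1\subseteq\dots\subseteq Q_N$ its chain.
Then $\sigma$ announces a set $Q\neq Q_j$ of the same size as~$Q_j$.
Let Eve take an exit $q_{t,i,y}$ with $y\in Q_j\setminus Q$.

Since $\sigma$ is winning, all colors of the resulting play are visited by some play~$\pi$ that is consistent with~$\tau$.
In particular, $\pi$ visits the clock vertex of stage $(t,i,j)$ and the exit $q_{t,i,y}$.
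So it takes this exit from a stage $(t,i,j')$ with $j'\geq j$.
The context of $\pi$ at $(t,i)$ contains~$X$.
But $X$ already has $s_t$ colors in every cell before row~$i$ and $s_{t-1}$ colors in every cell after row~$i$, and $\pi$ cannot have more.
Hence, the context of $\pi$ is~$X$, and $\tau$ announces $Q_{j'}$ in stage $(t,i,j')$.
As $y\in Q_j\subseteq Q_{j'}$, the exit $q_{t,i,y}$ is closed in this stage, a contradiction.

Thus, the gadget has at most $N^2(L+6T)$ colors and a separating family with $|\cK|^N\geq|\cR_T|^{N^2}2^{-LTN}$ members.
For large~$N$, it achieves~$\rho$.
\end{proof}

\section{Two and Three Vertices per Color}
\label{sec:schemes}

It remains to find schemes of width two and three with many outcomes.
The danger is that different sequences of choices lead to the same set of colors.
We avoid this by choosing the menus at random.
The colors are divided into blocks of size~$m$, and each block is filled in $d$ passes.
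In one round, $d$ consecutive blocks receive one pass each.

To state this precisely, let $\Gamma$ be a group of permutations of $[m]$, and let $\emptyset=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_d\subseteq[m]$.
The set~$P_j$ is the model of a block after $j$ passes.
Let $o_j$ be the size of its orbit under~$\Gamma$.
The group $\Gamma^d$ acts row by row on the set $[d]\times[m]$, which we order lexicographically.
Put
\[
\alpha_0=\bigcup_{j\in[d]}\set j\times P_{j-1}
\qquad\text{and}\qquad
\beta_0=\bigcup_{j\in[d]}\set j\times P_j .
\]
We call the images of $\alpha_0$ under $\Gamma^d$ \emph{inputs}, the images of $\beta_0$ \emph{outputs}, and the images of the pair $(\alpha_0,\beta_0)$ \emph{steps}.

\begin{lemma}[Random menus]
\label{lem:random}
Let $D$ be a menu on the complement of $\alpha_0$ that has $h\geq1$ transversals~$\Delta$ for which $(\alpha_0,\alpha_0\cup\Delta)$ is a step.
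For every~$T$, there is a scheme of width~$d$ with $T$ rounds over at most $(T+d)m$ colors such that
\[
|\cR_T|\geq\bigl(\min\set{h,o_d}/2\bigr)^T .
\]
If all images of $D$ under $\Gamma^d$ are ordered, then so is the scheme.
\end{lemma}

\begin{proof}
By symmetry, every input lies in the same number~$f$ of steps, and every output lies in the same number~$g$ of steps.
There are $o_0\cdots o_{d-1}$ inputs and $o_1\cdots o_d$ outputs, and $o_0=1$.
Counting the steps in two ways gives $f=g\,o_d$.

For an input~$\alpha$, a \emph{random menu} is the image $\varphi D$, where $\varphi\in\Gamma^d$ is uniformly random subject to $\varphi\alpha_0=\alpha$.
For every step $(\alpha_0,\beta)$, the pair $(\alpha,\varphi\beta)$ is uniformly distributed on the $f$ steps with input~$\alpha$.
Hence, for every step $(\alpha,\beta')$, the set $\beta'\setminus\alpha$ is a transversal of the random menu with probability $p=h/f$.

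Take disjoint copies $C_1,\dots,C_{T+d}$ of $[m]$.
Let $B_t=C_t\cup\dots\cup C_{t+d-1}$, and identify $B_t$ with $[d]\times[m]$ so that $C_{t+d-j}$ is row~$j$.
For the moment, let $\cR_0$ consist of the copy of $\alpha_0$ in~$B_1$.
We maintain that every $S\in\cR_{t-1}$ meets $B_t$ in an input and contains no color of a later block.

Given $\cR_{t-1}$, choose a random menu $D_t(S)$ for the input $S\cap B_t$, independently for all $S\in\cR_{t-1}$.
Call $S'$ a \emph{successor} of $S$ if the two sets agree outside $B_t$ and $(S\cap B_t,S'\cap B_t)$ is a step.
Let $\cR_t$ consist of all sets~$S'$ that are a successor of some $S\in\cR_{t-1}$ for which $S'\setminus S$ is a transversal of $D_t(S)$.
These sets meet $B_{t+1}$ in an input, as required.

Let $n(S')$ be the number of sets in $\cR_{t-1}$ that have $S'$ as a successor.
Then $n(S')\leq g$ and $\sum_{S'}n(S')=f\,|\cR_{t-1}|$.
The probability that $S'$ belongs to $\cR_t$ is
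\[
1-(1-p)^{n(S')}\geq\frac{p\,n(S')}{1+p\,n(S')}\geq\frac{p\,n(S')}{1+pg} .
\]
Since $pf=h$ and $pg=h/o_d$, the expected size of $\cR_t$ is at least
\[
|\cR_{t-1}|\cdot\frac{h}{1+h/o_d}\geq|\cR_{t-1}|\cdot\frac{\min\set{h,o_d}}2 .
\]
We fix menus that attain this bound and go on to the next round.
In the end, the colors of the initial set lie in all constructed sets and in no menu.
Deleting these colors gives a scheme with $\cR_0=\set\emptyset$.
\end{proof}

For width two, we use the two kinds of branching for which Lemma~\ref{lem:weights} holds with equality.

\begin{lemma}
\label{lem:two}
Every $\rho\in(1,\gamma)$ is achieved by a gadget of target size two.
\end{lemma}

\begin{proof}
Let $b$ be large, and choose an integer $c=b/(2\lambda+1)+O(1)$ for which $a=(b+c)/3$ is an integer.
Let $m=4a+b$, let $\Gamma$ be the group of all permutations of $[m]$, and let $|P_1|=a+c$ and $|P_2|=a+b$.

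In $\alpha_0$, the first row is empty, and the second row misses $m-a-c=2b$ elements.
We partition the complement of $\alpha_0$ into a menu~$D$ with two kinds of groups.
There are $a$ groups that consist of four elements of the first row.
The other $b$ groups consist of one element of the first row and two elements of the second.
A transversal gives a step if and only if it takes the element of the first row from exactly $c$ groups of the second kind.
Hence, $h=4^a\binom bc2^{b-c}$.

By the choice of~$c$, the term $\binom bc2^{b-c}\lambda^{-c}$ is within a constant factor of the largest term in the binomial expansion of $(2+1/\lambda)^b$.
With~\eqref{eq:tight} and $a+c+2b=m$, we obtain
\[
h=4^a\lambda^c(2+1/\lambda)^b\,2^{-o(m)}=\lambda^{a+c+2b}\,\theta^{4a+b}\,2^{-o(m)}=\gamma^{m-o(m)} .
\]
Moreover, $(a+b)/m$ tends to $0.530\ldots$, so $o_2=\binom m{a+b}\geq1.99^m$ for large~$m$.
Lemma~\ref{lem:random} thus gives schemes of width two over $L\leq(T+2)m$ colors with $|\cR_T|\geq\gamma^{(m-o(m))T}$.
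For large $m$ and~$T$, we have $|\cR_T|^{1/(L+6T)}>\rho$, and Lemma~\ref{lem:forcing} applies.
\end{proof}

For width three, we want almost all sets of colors as outcomes, on the exponential scale, and we want ordered menus.
We start from a rule that produces every subset of eight colors in three passes.

\begin{example}[Eight colors in three passes]
\label{ex:octet}
Divide $[8]$ into the halves $\set{1,\dots,4}$ and $\set{5,\dots,8}$.
The \emph{profile} of a set $A\subseteq[8]$ is the pair of the sizes of its intersections with the halves.
We partition the $256$ subsets into \emph{classes}.
Two sets that contain neither half lie in the same class if they have the same size.
Two sets that contain a half lie in the same class if they have the same profile.

Each class has a rule that prescribes an ordered menu, possibly empty, for each of three passes.
In each pass, a transversal is added to the current set, which is initially empty.
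An element is \emph{free} if it is not in the current set.
\begin{itemize}
\item \emph{Size $w\leq3$.}
In each of the first $w$ passes, all free elements form one group.
The other passes have no group.
\item \emph{Size $w\in\set{4,5,6}$, neither half contained.}
In each of the first $w-3$ passes, there are two groups, namely the free elements of each half.
In each remaining pass, all free elements form one group.
\item \emph{Some half contained.}
The halves are treated separately.
If a half is to receive $b\leq3$ elements, then its free elements form a group in each of the first $b$ passes.
If it is to receive all four, then its free elements form a group in each of the first two passes, and its last two free elements form two singleton groups in the third pass.
\end{itemize}
A \emph{history} is a triple $A_1\subseteq A_2\subseteq A_3$ of sets that can occur after the three passes under the rule for the class of~$A_3$.
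Let $\mu(A)$ be the number of histories with $A_3=A$, and let $\nu(A)$ be the size of the class of~$A$.
The following table lists these numbers, with mirrored profiles in the same row.
Its last column is the sum of $\log(\nu(A)\mu(A))$ over the sets~$A$ of the row, rounded down.
\begin{center}
\begin{tabular}{@{}lrrrr@{}}
\toprule
sets & number of sets & $\nu$ & $\mu$ & contribution \\
\midrule
size $0$ & $1$ & $1$ & $1$ & $0$ \\
size $1$ & $8$ & $8$ & $1$ & $24$ \\
size $2$ & $28$ & $28$ & $2$ & $162$ \\
size $3$ & $56$ & $56$ & $6$ & $469$ \\
profile $(2,2)$ & $36$ & $68$ & $8$ & $327$ \\
profile $(3,1)$ & $32$ & $68$ & $6$ & $277$ \\
profile $(3,2)$ & $48$ & $48$ & $12$ & $440$ \\
profile $(3,3)$ & $16$ & $16$ & $36$ & $146$ \\
\midrule
profile $(4,0)$ & $2$ & $1$ & $12$ & $7$ \\
profile $(4,1)$ & $8$ & $4$ & $12$ & $44$ \\
profile $(4,2)$ & $12$ & $6$ & $24$ & $86$ \\
profile $(4,3)$ & $8$ & $4$ & $72$ & $65$ \\
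profile $(4,4)$ & $1$ & $1$ & $144$ & $7$ \\
\bottomrule
\end{tabular}
\end{center}
The contributions add up to $2054>8\cdot256$.
Hence,
\begin{equation}
\label{eq:octet}
\eta=\frac1{256}\sum_{A\subseteq[8]}\log\bigl(\nu(A)\mu(A)\bigr)>8 .
\end{equation}
\end{example}

Informally, \eqref{eq:octet} says that Eve's choices carry more than one bit per color, even if the class is dictated to her.

\begin{lemma}
\label{lem:three}
Every $\rho\in(1,2)$ is achieved by an acyclic gadget of target size three.
\end{lemma}

\begin{proof}
Give each history $(A_1,A_2,A_3)$ the probability $1/(256\,\mu(A_3))$.
Then $A_3$ is uniformly distributed.
The history has entropy $8+\mathbb E\log\mu(A_3)$, and the class of $A_3$ has entropy $8-\mathbb E\log\nu(A_3)$.
The difference of these entropies is~$\eta$.

Let $M$ be a large multiple of all denominators, and fix a sequence of $M$ histories whose relative frequencies equal these probabilities.
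Let $m=8M$, and divide $[m]$ into $M$ consecutive copies of $[8]$.
The group~$\Gamma$ permutes these copies and preserves the order within each of them.
The set~$P_j$ contains, in the $i$-th copy, the set $A_j$ of the $i$-th history.
Every subset of $[8]$ occurs equally often in~$P_3$, so Stirling's formula gives $o_3=2^{m-O(\log m)}$.

In row~$j$ and the $i$-th copy, the menu~$D$ has the groups that the rule of Example~\ref{ex:octet} prescribes for pass~$j$ of the $i$-th history.
All images of $D$ under $\Gamma^3$ are ordered.

To bound~$h$, shorten each history to the tuple that consists of the class of $A_3$ and the sets $A_1,\dots,A_j$.
Let $N_j$ be the number of distinct rearrangements of the shortened sequence, for $0\leq j\leq3$.
For $j\geq1$, by symmetry, exactly $N_j/N_{j-1}$ of these rearrangements agree with the fixed sequence in the class and in $A_1,\dots,A_{j-1}$ at every position.
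They give distinct sets $\varphi P_j$ with $\varphi\in\Gamma$ and $\varphi P_{j-1}=P_{j-1}$.
The menu of a pass depends only on the class and the current set.
So each of the sets $\varphi P_j\setminus P_{j-1}$ is a transversal of the groups of $D$ in row~$j$.
Combining the three rows and using Stirling's formula again, we obtain
\[
h\geq\frac{N_1}{N_0}\cdot\frac{N_2}{N_1}\cdot\frac{N_3}{N_2}=\frac{N_3}{N_0}=2^{\eta M-O(\log M)} .
\]
By~\eqref{eq:octet}, this exceeds $2^m$ for large~$M$.
Lemma~\ref{lem:random} thus gives ordered schemes of width three over at most $(T+3)m$ colors with $|\cR_T|\geq2^{(m-O(\log m))T}$.
For large $m$ and~$T$, Lemma~\ref{lem:forcing} yields the gadget.
\end{proof}

We can now put the bounds together.

\begin{theorem}
\label{thm:monotone}
Fix $d\geq1$.
The maximum of $\memof(\game)$ over all monotone games~$\game$ with $k$ colors and target size~$d$ that Adam wins is $\rho_d^{\,k\pm o(k)}$, where $\rho_1=3^{1/3}$, $\rho_2=\gamma$ and $\rho_d=2$ for $d\geq3$.
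For $d\neq2$, the same holds for the maximum over acyclic games.
\end{theorem}

\begin{theorem}
\label{thm:genreach}
Fix $d\geq3$.
The maximum of $\memof(\game)$ over all generalized reachability games~$\game$ with $k$ colors and target size~$d$ that Adam wins lies between $\rho_{d-2}^{\,k-o(k)}$ and $\rho_{d-1}^{\,k+o(k)}$.
In particular, it is $2^{k-o(k)}$ for $d\geq5$.
For $d\neq4$, the lower bound is attained by acyclic games.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:monotone} and~\ref{thm:genreach}]
The upper bounds are Theorem~\ref{thm:upper} and the antichain bound~\eqref{eq:antichain}.
By Example~\ref{ex:one} and Lemmas~\ref{lem:two} and~\ref{lem:three}, for every $d'\geq1$, every $\rho\in(1,\rho_{d'})$ is achieved by a gadget of target size~$d'$, which is acyclic if $d'\neq2$.
For all large~$k$, Lemma~\ref{lem:testing} turns this gadget into a monotone game of target size~$d'$ and a generalized reachability game of target size $d'+2$, both with $k$ colors and memory $\Omega(\rho^k)$.
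As $\rho$ can be arbitrarily close to $\rho_{d'}$, the lower bounds follow.
\end{proof}

\section{Target Sets of Size Four on Acyclic Arenas}
\label{sec:four}

We finally show that size five cannot be lowered for acyclic generalized reachability games.
Our construction uses three vertices of a color to produce a set of colors and two vertices to test it.
With only four vertices, one of the two tasks falls short.
We cut the arena into an early and a late part.
In the early part, most colors have at most two vertices, so Section~\ref{sec:three} applies.
In the late part, many colors have at most one vertex, and this limits the sets of colors that Adam has to distinguish.

\begin{theorem}
\label{thm:four}
There is an $\varepsilon>0$ such that $\memof(\game)=O((2-\varepsilon)^k)$ for every acyclic generalized reachability game~$\game$ with $k$ colors and target size four that Adam wins.
\end{theorem}

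\begin{proof}
We may assume that $k$ is large.
As in~\cite[Section~2]{Neider}, we may also assume that every vertex has at most one color.
To achieve this, replace a vertex with several colors by a path with one color per vertex, whose last vertex is a sink if the original vertex was one.
A strategy for the new game gives one for the old game with the same memory states, by composing the updates along each such path.

Fix a topological order of the vertices.
Let $V'$ be the shortest initial segment in which $\lceil k/8\rceil$ colors have at least three vertices each, or let $V'=V$ if there is no such segment.
We call the vertices in $V'$ \emph{early} and the others \emph{late}.
All successors of a late vertex are late.

\medskip
\noindent\textit{The early part.}
All but at most $\lceil k/8\rceil$ colors have at most two early vertices.
Since $1.87^{7/8}\cdot2.68^{1/8}<1.96$, Lemmas~\ref{lem:weights} and~\ref{lem:tree} give a family~$\cT$ of $O(1.96^k)$ sets that is closed on~$V'$.

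Let $\cM$ be the family of all sets~$S$ that, for some late vertex~$v$, are inclusion-maximal subject to $v\in\Win(S)$.
Adam plays as in Lemma~\ref{lem:strategy}, with one change: when the play starts in or enters a late vertex~$v$, he replaces his state by a maximal superset~$S$ with $v\in\Win(S)$.
By~\ref{w2}, this set contains $\col(v)$.
The proof of Lemma~\ref{lem:strategy} shows that this strategy is winning.
Its states lie in $\cT\cup\cM$, so it remains to bound~$|\cM|$.
We may assume that there are late vertices.

\medskip
\noindent\textit{The late part.}
Call a set~$R$ \emph{critical} if $[k]\setminus R\in\cM$ and $|R|\geq3$.
All but $O(k^2)$ members of $\cM$ are complements of critical sets.
By determinacy, a critical set~$R$ has a late vertex~$v$ with the following property: from~$v$, Eve cannot force a visit to all colors of~$R$, but she can do so for every proper subset of~$R$.

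Call a color \emph{thin} if it has at most one late vertex.
There are at least $k/8$ thin colors.
An \emph{obstruction} is a set of one of two kinds.
It consists either of one thin color without a late vertex, or of two thin colors with late vertices $t<t'$ such that Eve cannot force a visit to $t'$ from~$t$.
Eve cannot force a visit to all colors of an obstruction from any late vertex.
Hence, no critical set contains an obstruction.

Take a maximal family of pairwise disjoint obstructions.
If it has at least $k/32$ members, then there are at most $2^k(3/4)^{k/32}$ critical sets, and we are done.
Otherwise, at least $k/16$ thin colors lie in none of its members.
By maximality, each of these colors has a late vertex, and from each of these vertices Eve can force a visit to each later one.

Group these vertices into consecutive triples $t<t'<t''$, ignoring at most two of them.
There are at least $k/50$ triples.
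The \emph{interval} of a triple consists of all vertices from $t$ to $t''$ in the topological order.
The intervals are disjoint, and the arena has at most $4k$ colored vertices.
So at least $k/100$ intervals contain at most $400$ colored vertices.
Each of them shares a color with at most $1200$ other intervals.
Choosing greedily, we find $\Omega(k)$ intervals whose sets of colors are pairwise disjoint and have at most $400$ elements each.

\medskip
\noindent\textit{Each interval excludes a pattern.}
Let $K$ be the set of colors of such an interval, and let $x,x',x''$ be the colors of its triple $t<t'<t''$.
We claim that no critical set~$R$ has $R\cap K=\set{x,x',x''}$.
Suppose that $R$ does, and let $v$ be a late vertex for $R$ as above.
Eve has a strategy~$\sigma$ that forces, from~$v$, a visit to all colors of $R\setminus\set{x'}$.
Since $x$ and $x''$ are thin, every play consistent with $\sigma$ visits $t$ and later~$t''$.

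Let Eve follow $\sigma$ until the play reaches~$t$.
She then forces a visit to $t'$ and from there to~$t''$.
Afterwards, she plays as $\sigma$ would after some continuation from $t$ to $t''$ that is consistent with~$\sigma$.
The resulting play differs from a play consistent with $\sigma$ only strictly between $t$ and~$t''$.
The only color of $R$ that occurs there is~$x'$.
So the play visits all colors of $R\setminus\set{x'}$, and it visits $x'$ as well.
This contradicts the choice of~$v$ and proves the claim.

Consequently, there are at most $2^k(1-2^{-400})^{\Omega(k)}$ critical sets, which completes the proof.
\end{proof}

We have made no attempt to optimize~$\varepsilon$.
Together with Theorem~\ref{thm:genreach}, we obtain the threshold.

\begin{corollary}
\label{cor:threshold}
For fixed~$d$, Adam's worst-case memory in acyclic generalized reachability games with $k$ colors and target size~$d$ is $2^{k-o(k)}$ if and only if $d\geq5$.
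\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We have refined the antichain bound by the size of the target sets.
In monotone games, the growth rate of Adam's memory is $3^{1/3}$ for size one, $\gamma=1.8635\ldots$ for size two, and $2$ from size three on.
In generalized reachability games, rate~$2$ is reached at size five, and on acyclic arenas it is not reached earlier.

The upper and lower bounds describe the same process.
Each choice of Eve that Adam has to remember uses up one vertex of every color that she passes over.
Lemma~\ref{lem:branching} shows that this price must always be paid.
For monotone games, Lemmas~\ref{lem:forcing} and~\ref{lem:random} show that nothing else limits the growth rate, apart from the number~$2^k$ of all sets of colors.

Some questions are left open.
We do not know whether generalized reachability games of target size four reach rate~$2$ on arenas with cycles.
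More generally, we do not know whether the two additional vertices per color in Lemma~\ref{lem:testing} are unavoidable; if they are, the rates for sizes three and four are $3^{1/3}$ and~$\gamma$.
Finally, our monotone games of rate~$\gamma$ have cycles, and the rate of acyclic monotone games of target size two may be smaller.

\paragraph{AI statement.}
This paper, including its proofs, was written by an AI system (Claude, Anthropic).
The proofs have not been machine-checked.

\begin{thebibliography}{99}

\bibitem{AL}
R.~Alur and S.~La~Torre.
Deterministic generators and games for LTL fragments.
\emph{ACM Transactions on Computational Logic}, 5(1):1--25, 2004.

\bibitem{Bose}
S.~Bose, N.~Fijalkow, D.~Hausmann, F.~Horn, S.~Paul, S.~Schewe, and T.~Zhanabekova.
Generalised reachability games.
arXiv:2607.14199, 2026.

\bibitem{CFH}
T.~Colcombet, N.~Fijalkow, and F.~Horn.
Playing safe, ten years later.
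\emph{Logical Methods in Computer Science}, 20(1), 2024. arXiv:2212.12024.

\bibitem{CEG}
T.~M. Cover and A.~El~Gamal.
Capacity theorems for the relay channel.
\emph{IEEE Transactions on Information Theory}, 25(5):572--584, 1979.

\bibitem{FH}
N.~Fijalkow and F.~Horn.
The surprizing complexity of generalized reachability games.
arXiv:1010.2420, 2010.

\bibitem{FGK}
F.~V. Fomin, F.~Grandoni, and D.~Kratsch.
A measure \& conquer approach for the analysis of exact algorithms.
\emph{Journal of the ACM}, 56(5), 2009.

\bibitem{KS}
O.~Kupferman and N.~Shenwald.
Games with weighted multiple objectives.
In \emph{ATVA 2024}, volume 15054 of \emph{LNCS}, pages 110--132. Springer, 2024.

\bibitem{MM}
J.~W. Moon and L.~Moser.
On cliques in graphs.
\emph{Israel Journal of Mathematics}, 3:23--28, 1965.

\bibitem{Neider}
D.~Neider.
Lower bounds on Adam's memory in generalized reachability games with target sets of size two.
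arXiv:2611.38855, 2026.

\bibitem{RS}
R.~L. Rivest and A.~Shamir.
How to reuse a ``write-once'' memory.
\emph{Information and Control}, 55:1--19, 1982.

\bibitem{WW}
T.~Winkler and M.~Weininger.
Stochastic games with disjunctions of multiple objectives.
arXiv:2109.08317, 2021.

\end{thebibliography}

\end{document}
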